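# Hessian-Dependent Sample Complexity of Zeroth-Order Optimization in Every Norm: Suboptimality of Linear Gradient Estimators and a Geometric Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficulty of minimizing a smooth convex function from noisy values depends on two geometries: the Hessian at the minimizer, and the norm in which smoothness is measured. Existing Hessian-dependent rates require a Euclidean norm. We determine the asymptotic minimax simple regret, up to a factor polylogarithmic in the dimension, for every norm, every positive definite Hessian, and every Hölder order $\beta>2$. The rate is an explicit maximum over projections of the unit ball, involving only their dimension, Gaussian width and radius. A nonlinear gradient estimator built from Gaussian samples attains it, without knowledge of the Hessian and without strong convexity.

Nonlinearity is necessary. For norms with enough symmetries we determine the risk of the best linear estimator, and its loss is governed by the Dvoretzky dimension. When the Hessian is Lipschitz in the maximum norm, linear estimators have squared error of order at least $d^{2/3}T^{-2/3}$, while the optimum is $d^{1/3}T^{-2/3}$ up to a logarithm.

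## 1 Introduction

In stochastic zeroth-order optimization, an algorithm observes $T$ noisy values of a convex function on $\mathbb R^d$ and must return a near-minimizer. The Euclidean theory is now sharp. For strongly convex functions of Hölder order $\beta>2$, the minimax simple regret is $(d^2/T)^{1-1/\beta}$ [Akhavan et al., 2024, Zhang et al., 2026, Loginov et al., 2026]. For Frobenius-Lipschitz Hessians it is $dT^{-2/3}$ [Yu et al., 2024]. Hong, Lee and Yu [2026] refined the latter rate to each fixed Hessian $H$ at the minimizer. They showed that it is optimal to group the eigenvalues of $H$ dyadically and sample each group on its own sphere.

That solution uses the fact that a Hessian and a Euclidean norm can be diagonalized together. Many objectives are smooth in other norms. For instance, the third derivative of log-sum-exp is bounded by an absolute constant in the maximum norm. There is then no common eigenbasis, and the spectrum of $H$ no longer determines the rate. This paper identifies the quantity that does, together with a sampling scheme and an estimator that attain it.

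**Table 1:** The factor multiplying $\rho^{2/3}T^{-2/3}$ in the mean squared gradient error, for $\rho$-Lipschitz Hessians and $H=I$. The last column is also the optimal simple regret. For fixed $p$, entries are sharp up to constants, except for a factor $\log^{1/3}(2d)$ in the last column at $p=1,\infty$. The optimal rates in the first row and at $p=2$ were known.

| Smoothness measured in | Best linear estimator | Optimal |
|---|---|---|
| Frobenius norm of the Hessian | $d$ | $d$ |
| $\ell_p$, $1\le p\le2$ | $d^{1+2/(3p)}$ | $d^{1+2/(3p)}$ |
| $\ell_p$, $2\le p\le\infty$ | $d^{2/3+4/(3p)}$ | $d^{1/3+2/p}$ |
| Spectral norm of $\sqrt d\times\sqrt d$ matrix variables | $d$ | $d^{5/6}$ |

**Summary of technical contributions.** **(i)** We prove a dimension-free bias bound for Gaussian smoothing in any normed space. It depends only on the covariance, so it holds even when typical samples lie far outside the norm ball. **(ii)** We replace spectral grouping by a decomposition of $H^{-1/2}$ into at most a constant times $\log^2(2d)$ pieces. The decomposition comes from duality against the hard instances, which makes the upper and lower bounds match. **(iii)** For each piece, we estimate the bias from samples at smaller radii and project it onto the set where it must lie. This can improve on all linear estimators by a power of $d$.

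> **Informal Theorem (Main Result).** Let $B$ be the unit ball of the smoothness norm and $K=H^{1/2}B$. Asymptotically in $T$, and up to polylogarithmic factors in $d$,
> $$\mathcal R(T;H)\approx\rho^{2/\beta}\,T^{-(1-1/\beta)}\max_{E}\frac{(\dim E)^{2-1/\beta}}{w(P_EK)^{2/\beta}\,\operatorname{rad}(P_EK)^{2-2/\beta}}.$$
> Here $E$ ranges over nonzero subspaces, $P_E$ is the orthogonal projection, $w$ is Gaussian width, and $\operatorname{rad}$ is Euclidean radius.

**Related works.** **(i) Minimax and instance-dependent rates.** The exponent of $T$ is due to Polyak and Tsybakov [1990]. Hessian-dependent rates were introduced for quadratics by Yu et al. [2023]. The Euclidean results cited above are sharp up to constants, whereas our general formula loses logarithms. Our two-stage Newton framework follows Yu et al. [2024] and Hong et al. [2026].

**(ii) Non-Euclidean geometry.** Loginov et al. [2026] transfer Euclidean lower bounds to general norms and constraints, and analyze mirror descent on the $\ell_1$ ball. Dorn et al. [2026] prove such transfers for exact function values and leave their general sharpness open. Lam et al. [2020] study minimax finite differences for classes defined through $\ell_1$, $\ell_2$ and $\ell_\infty$. We know of no earlier matching bounds for arbitrary norms in the present model.

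**(iii) Techniques.** Gaussian smoothing and extrapolation over radii are standard [Nesterov and Spokoiny, 2017, Zhang et al., 2026]. Our hard instances extend the hypercube with a shared radial cutoff of Zhang et al. [2026]; we add a second truncation, which lets the hidden vector range over the whole dual ball. The gain from nonlinear estimation has the same source as in Donoho and Johnstone [1994], and the bound on projection error is standard; see Nikolov et al. [2013]. We also use the trace duality of Figiel and Tomczak-Jaegermann [1979], Pisier's $K$-convexity bound, the passage from $K$- to $J$-decompositions [Bergh and Löfström, 1976], and the doubling identity behind Marchaud's inequality [DeVore and Lorentz, 1993].

**Notations.** Fix $\beta>2$ and put
$$k=\lceil\beta\rceil-1,\qquad \nu=\beta-k,\qquad \alpha=1-1/\beta,\qquad L=\lceil\log_2(2d)\rceil .$$
We write $|\cdot|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\|\cdot\|_{2\to2}$ for the largest singular value. An *isometry* is a matrix with orthonormal columns, and $Z$ is a standard Gaussian vector. Constants $c,C$ depend only on $\beta$. The symbols $O,o$ refer to $T\to\infty$ with all other parameters fixed, uniformly over the function class.

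## 2 Problem Formulation

An adaptive, possibly randomized algorithm queries points $x_t\in\mathbb R^d$, observes $y_t=f(x_t)+w_t$ for $t\le T$, and outputs $\hat x$. The noises are centered, have variance at most one, and are independent of each other and of the algorithm's randomness. Lower bounds use standard Gaussian noise.

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. The usual norm of a symmetric matrix is $\mathcal N_0(Q)=\max_{\|v\|\le1}|v^\top Qv|$. To cover the Frobenius condition as well, we allow any norm $\mathcal N$ on symmetric matrices such that
$$\mathcal N\ge\mathcal N_0,\qquad \mathcal N(ss^\top)=\|s\|_*^2,\qquad -Q\preceq Q'\preceq Q\ \Rightarrow\ \mathcal N(Q')\le\mathcal N(Q).\tag{1}$$
Examples are $\mathcal N_0$ itself and, when $\|\cdot\|$ is Euclidean, every Schatten norm. For $\beta>3$ we always take $\mathcal N=\mathcal N_0$.

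**Assumption 2.1 (Smoothness).** The function $f$ is $C^k$, and for all $x,y,v$,
$$\begin{aligned}\mathcal N\big(\nabla^2f(x)-\nabla^2f(y)\big)&\le\rho\|x-y\|^\nu&&\text{if }\beta\le3,\\ \big|(D^kf(x)-D^kf(y))[v,\dots,v]\big|&\le\rho\|v\|^k\|x-y\|^\nu&&\text{if }\beta>3.\end{aligned}$$

**Assumption 2.2 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$ with $\nabla^2f(x^\star)=H\succ0$.

**Assumption 2.3 (Boundedness).** We have $|x^\star|\le R$, and the partial derivatives of orders $3,\dots,k$ at $x^\star$ are at most $R$ in absolute value. The second condition is vacuous for $\beta\le3$.

Let $\mathcal F_H$ be the class of such functions, and define
$$\mathcal R(T;H)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_H}\mathbb E\big[f(\hat x)-f(x^\star)\big].$$

## 3 Main Results

For $A\in\mathbb R^{d\times m}$ let $\ell_*(A)=(\mathbb E\|AZ\|_*^2)^{1/2}$. Define
$$\Gamma(H)=\max_{1\le m\le d}\ \ \max_{A^\top H^{-1}A=I_m}\ \frac{m^{1+\alpha}}{\ell_*(A)^{2/\beta}\,\mathcal N(AA^\top)^{\alpha}}.\tag{2}$$
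If $E$ is the range of $H^{-1/2}A$, then $\ell_*(A)$ is the root-mean-square Gaussian width of $P_EK$, and $\mathcal N_0(AA^\top)=\operatorname{rad}(P_EK)^2$. This gives the formula in the introduction.

**Theorem 3.1 (Achievability).** *There is an algorithm that does not depend on $H$ and satisfies, for every $H\succ0$,*
$$\limsup_{T\to\infty}\ T^\alpha\sup_{f\in\mathcal F_H}\mathbb E\big[f(\hat x)-f(x^\star)\big]\le CL^6\rho^{2/\beta}\,\Gamma(H).$$

The underlying gradient estimator has a finite-sample guarantee.

**Theorem 3.2 ($H^{-1}$-risk of gradient estimation).** *Given $H\succ0$, $x$ and $n$, there is an estimator $\hat g$, using at most $n$ nonadaptive queries, with the following property. Suppose that $f$ satisfies Assumption 2.1 and, for some $\Lambda\ge1$,*
$$\|\nabla f(x+y)\|_*\le\Lambda(1+\|y\|)^\beta\quad\text{for all }y.\tag{3}$$
*If $n\ge CL^4\big(1+\rho^{-2}d^2(\Lambda d^2)^{2\beta}\big)$, then*
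$$\mathbb E\|\hat g-\nabla f(x)\|_{H^{-1}}^2\le CL^6\rho^{2/\beta}\,\Gamma(H)\,n^{-\alpha}.$$

**Theorem 3.3 (Optimality).** *For every $H\succ0$,*
$$\liminf_{T\to\infty}\ T^\alpha\,\mathcal R(T;H)\ge c\,\rho^{2/\beta}\,\Gamma(H).$$
*The same bound holds for the $H^{-1}$-risk of adaptively estimating $\nabla f(0)$. Both bounds hold already on the subclass where $H/2\preceq\nabla^2f\preceq2H$ everywhere.*

**The Euclidean case.** Let $\mathcal N$ be the Schatten $q$-norm, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$. Then
$$\Gamma(H)\asymp\max_m\ m^{(2-1/q)\alpha}/\lambda_m .$$
For the lower estimate, use the first $m$ eigenvectors in (2). For the upper estimate, interlacing shows that $A^\top A$ has at least $m/2$ eigenvalues that are at least $\lambda_{\lceil m/2\rceil}$.

For $q=2$, $\beta=3$ and $\lambda_m=m$, this gives $\Gamma\asymp1$, while the rate of Hong et al. [2026] has a factor $\log^{5/3}d$. Some polylogarithmic factor in Theorem 3.1 is therefore unavoidable.

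**Eigenvectors matter in other norms.** Let $Hv=v$ with $|v|=1$, and send the other eigenvalues to infinity. Only $m=1$ survives in (2), and $\Gamma(H)\to\|v\|^2$. In the maximum norm this limit ranges from $1/d$ to $1$.

Call an estimator *linear* if $\hat g=\sum_t\omega_ty_t$, where the points $x_t$ and vectors $\omega_t$ are chosen, possibly at random, before any observation. Spherical, ellipsoidal, entry-wise, kernel and spectrally grouped estimators are all linear.

**Theorem 3.4 (Suboptimality of linear estimators).** *Suppose that a compact group of orthogonal matrices acts irreducibly on $\mathbb R^d$ and preserves $\|\cdot\|$ and $\mathcal N$. Put*
$$M^2=\frac{\mathbb E\|Z\|^2}{d},\quad M_*^2=\frac{\mathbb E\|Z\|_*^2}{d},\quad b=\max_{|x|=1}\|x\|,\quad \Psi=\rho^{2/\beta}\Big(\frac{d^2}{\mathcal N(I)\,T}\Big)^\alpha .$$
*Then $MM_*\le CL$, and the following hold for Gaussian noise and all large $T$.*

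*(a) Both $\mathcal R(T;I)$ and the minimax mean squared error for $\nabla f(0)$ over $\mathcal F_I$ lie between $cM_*^{-2/\beta}\Psi$ and $CM^{2/\beta}\Psi$.*

*(b) Among linear estimators, that minimax error lies between $cb^{2/\beta}\Psi$ and $Cb^{2/\beta}\Psi$.*

Thus linear estimators lose a factor of at least $c(d/d_{\rm Dv})^{1/\beta}$, where $d_{\rm Dv}=dM^2/b^2$ is the Dvoretzky dimension of the norm.

For $\ell_p$ with fixed $1<p<\infty$, we have $M\asymp M_*^{-1}\asymp d^{1/p-1/2}$ and $\mathcal N_0(I)=\max\{1,d^{1-2/p}\}$. Hence, with no logarithmic loss,
$$\mathcal R(T;I)\asymp\rho^{2/\beta}T^{-\alpha}\cdot\begin{cases}d^{\,2-3/\beta+2/(p\beta)},&p\le2,\\ d^{\,1+2/p-2/\beta},&p\ge2.\end{cases}$$
At $p=1,\infty$ we have $MM_*\asymp\sqrt L$. For the spectral norm, $M\asymp M_*^{-1}\asymp d^{-1/4}$, $b=1$ and $\mathcal N_0(I)=\sqrt d$.

## 4 Proof of Main Results

The upper bound rests on three propositions, which control the bias, the risk of one piece, and the decomposition into pieces. They are proved in Appendices B–D. Theorem 3.4 is proved in Appendix A.

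### 4.1 Algorithm Overview

**Algorithm 1 (Achievability framework).**

1. Put $h=1/\log T$. Spread at most $T/2$ queries evenly over the grid $h\mathbb Z^d\cap\{|x|\le R+2\}$, obtaining averages $\bar y$. Let $x_0$ minimize $\bar y$ among grid points with $|x|\le R+1$.
2. Set $\hat H_{ij}=h^{-2}\big[\bar y(x_0+he_i+he_j)-\bar y(x_0+he_i)-\bar y(x_0+he_j)+\bar y(x_0)\big]$, rounded to a multiple of $h$. If $\hat H\not\succ0$, return $x_0$.
3. Put $\mathcal B=\{x:|x-x_0|\le\sqrt h\}$ and $J=\lfloor\frac12\log_2T\rfloor$. For $j=1,\dots,J$, compute $\hat g_j$ at $x_{j-1}$ by Theorem 3.2, with matrix $\hat H$ and budget $\lfloor2^{j-J-2}T\rfloor$. Let $x_j$ be the $\|\cdot\|_{\hat H}$-projection of $x_{j-1}-\hat H^{-1}\hat g_j$ onto $\mathcal B$.
4. Return $x_J$.

The gradient is assembled from estimates of $U^\top\nabla f(x)$ for a few matrices $U\in\mathbb R^{d\times m}$, $m\le d$. Two norms of $U$ govern the difficulty of such an estimate:
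$$\ell(U)=(\mathbb E\|UZ\|^2)^{1/2},\qquad \pi(U)=\max\big\{\|Q^{1/2}U\|_{\rm F}:\ Q\succeq0,\ \mathcal N(Q)\le1\big\}.$$
Multiplying on the right by a matrix $\Omega$ increases each of $\ell,\ell_*,\pi$ by a factor of at most $\|\Omega\|_{2\to2}$. For the Gaussian norms this follows from Jensen's inequality. Applying (2) to $A(A^\top H^{-1}A)^{-1/2}$ therefore gives
$$A^\top H^{-1}A\succeq\sigma^2I_m\quad\Longrightarrow\quad \sigma^2m^{1+\alpha}\le\Gamma(H)\,\ell_*(A)^{2/\beta}\,\mathcal N(AA^\top)^\alpha.\tag{4}$$
In particular, $\hat H\succeq H/2$ implies $\Gamma(\hat H)\le2\Gamma(H)$.

Call a covariance $\Sigma\succeq0$ *feasible* if $|\operatorname{tr}(\Sigma Q)|\le\mathcal N(Q)$ for every symmetric $Q$. Taking $Q=ss^\top$ shows that $\|\Sigma^{1/2}z\|\le|z|$ for feasible $\Sigma$.

**Lemma 4.1.** *We have $\max_{s\in B_*}|U^\top s|\le\pi(U)\le\ell(U)\le\sqrt d\,\pi(U)$. Moreover, $UU^\top\preceq\pi(U)^2\Sigma$ for some feasible $\Sigma$.*

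*Proof.* The first inequality follows by taking $Q=ss^\top$. The second follows from $\operatorname{tr}(U^\top QU)=\mathbb E(UZ)^\top Q(UZ)\le\mathcal N(Q)\ell(U)^2$. The third follows from the first, since $\|UZ\|\le|Z|\max_{s\in B_*}|U^\top s|$.

Let $\mathcal N^\circ$ be the trace dual of $\mathcal N$. By the minimax theorem,
$$\pi(U)^2=\max_{\mathcal N(Q)\le1}\ \inf_{Y\succeq0}\operatorname{tr}\big(Q(UU^\top+Y)\big)=\inf_{Y\succeq0}\mathcal N^\circ(UU^\top+Y).$$
The last infimum is attained by coercivity. For $U\ne0$, take $\Sigma=(UU^\top+Y)/\pi(U)^2$ at a minimizer $Y$. ∎

### 4.2 Proof of Theorem 3.2

Fix a feasible $\Sigma$, and let $P_tf(x)=\mathbb Ef(x+\sqrt t\,\Sigma^{1/2}Z)$.

**Proposition 4.2 (Dimension-free bias).** *There is a constant $C_0=C_0(\beta)$ such that, under Assumption 2.1,*
$$\big\|\nabla(I-P_t)^kf(x)\big\|_*\le C_0\,\rho\,t^{(\beta-1)/2}\qquad\text{for all }x\text{ and all }t>0.$$

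Consequently, extrapolated gradients at two consecutive radii differ by an element of a small dual ball. The next algorithm uses this constraint to denoise their difference.

**Algorithm 2 (Projected multiscale estimator).** The inputs are $x$, a budget $n$, a nonzero $U\in\mathbb R^{d\times m}$, a feasible $\Sigma$, and $a>0$ with $UU^\top\preceq a^2\Sigma$.

1. Write $U=a\Sigma^{1/2}\Omega$ with $\|\Omega\|_{2\to2}\le1$. For $l=0,\dots,L$, put
$$r_l=2^{-l}\Big(\frac{ma}{\rho\,\ell(U)\sqrt n}\Big)^{1/\beta},\qquad n_l=\Big\lfloor\frac n{4k(l+1)^2}\Big\rfloor .$$
2. Writing $y(\cdot)$ for a fresh query, let $\hat G_l$ be the average, over $n_l$ independent draws of $Z$, of
$$a\,\Omega^\top Z\ \sum_{i=1}^k(-1)^{i+1}\binom ki\frac{y(x+\sqrt i\,r_l\Sigma^{1/2}Z)-y(x-\sqrt i\,r_l\Sigma^{1/2}Z)}{2\sqrt i\,r_l}.$$
3. Let $\Pi_l$ be the Euclidean projection onto $\mathcal C_l=2C_0\rho\,r_{l-1}^{\beta-1}\,U^\top B_*$. Return
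$$\hat\theta=\hat G_0+\sum_{l=1}^L\Pi_l(\hat G_l-\hat G_{l-1}).$$

The algorithm uses $2k\sum_ln_l\le n$ queries.

**Proposition 4.3 (Risk of one piece).** *Suppose that Assumption 2.1 and (3) hold, that $n\ge4k(L+1)^2$, and that $r_0\le1/(\Lambda d^2)$. Then*
$$\mathbb E|\hat\theta-U^\top\nabla f(x)|^2\le C\rho^{2/\beta}n^{-\alpha}\,m^{2\alpha-1}\ell(U)^{2/\beta}a^{2\alpha}.$$

**Proposition 4.4 (Decomposition).** *There are at most $L$ isometries $E_i\in\mathbb R^{d\times m_i}$, whose ranges form an orthogonal decomposition of $\mathbb R^d$, and matrices $U_{ij}\in\mathbb R^{d\times m_i}$ such that*
$$H^{-1/2}E_i=\sum_{j=0}^LU_{ij},\qquad m_i^{2\alpha-1}\ell(U_{ij})^{2/\beta}\pi(U_{ij})^{2\alpha}\le CL\,\Gamma(H).$$

To prove Theorem 3.2, run Algorithm 2 on each nonzero $U_{ij}$. Use the budget $n'=\lfloor n/(L(L+1))\rfloor$, the value $a=\pi(U_{ij})$, and the covariance from Lemma 4.1. Since $\pi\le\ell$, we have $r_0^\beta\le d/(\rho\sqrt{n'})$. The assumed lower bound on $n$ therefore gives the hypotheses of Proposition 4.3.

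Set $\hat g=H^{1/2}\sum_iE_i\sum_j\hat\theta_{ij}$. By orthogonality,
$$\|\hat g-\nabla f(x)\|_{H^{-1}}^2=\sum_i\Big|\sum_j\big(\hat\theta_{ij}-U_{ij}^\top\nabla f(x)\big)\Big|^2 .$$
The expectation is at most
$$L(L+1)^2\cdot C\rho^{2/\beta}(L^2/n)^\alpha\cdot L\,\Gamma(H)\le CL^6\rho^{2/\beta}\Gamma(H)\,n^{-\alpha}.\qquad∎$$

**Remark (One sampling shape suffices).** The average of the covariances used above is feasible, and it serves every piece with $a=\sqrt{L(L+1)}\,\pi(U_{ij})$. For large $n$, the queries can thus be drawn from dilates of a single Gaussian, at an extra cost of $CL^2$. This is consistent with Hong et al. [2026], whose suboptimal ellipsoidal baseline uses a single radius.

### 4.3 Proof of Theorem 3.1

Taylor expansion at $x^\star$ gives two facts, uniformly over $\mathcal F_H$. First, $\nabla^2f$ is bounded and equicontinuous on bounded sets. Second, (3) holds with a common $\Lambda$ for all $|x|\le R+2$. By the first fact and convexity, $f(x)-f(x^\star)$ is at least a fixed positive multiple of $\min\{|x-x^\star|^2,1\}$.

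The grid has $O(\log^dT)$ points. By Chebyshev's inequality and a union bound, all averages are within $h^3$ of their means, except with probability $O(T^{-1}\log^{2d+6}T)$. The output always has norm at most $R+2$, so this exceptional event contributes $o(T^{-\alpha})$ to the regret.

Condition on a first stage outside the exceptional event. Then $f(x_0)-f(x^\star)=O(h^2)$, so $|x_0-x^\star|=O(h)$. For large $T$ it follows that $x^\star\in\mathcal B$, that $\hat H=H+o(1)$, and that $\nabla^2f=H+o(1)$ on $\mathcal B$. Hence $\Gamma(\hat H)\le2\Gamma(H)$, and for every $x\in\mathcal B$,
$$\|x-\hat H^{-1}\nabla f(x)-x^\star\|_{\hat H}\le\tfrac14\|x-x^\star\|_{\hat H},\qquad f(x)-f(x^\star)\le\|x-x^\star\|_{\hat H}^2 .$$

Each budget in step 3 is at least $\sqrt T/2-1$, so Theorem 3.2 applies for large $T$. Put $u_j^2=\mathbb E\|x_j-x^\star\|_{\hat H}^2$ and $\mathcal E^2=CL^6\rho^{2/\beta}\Gamma(H)T^{-\alpha}$. Projection onto $\mathcal B$ does not increase the distance to $x^\star$, so
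$$u_j\le\tfrac14u_{j-1}+2^{(J-j)/2}\,\mathcal E .$$
Thus $u_J\le O(1/T)+2\mathcal E$, and the conditional regret is at most $u_J^2$. ∎

### 4.4 Proof of Theorem 3.3

#### 4.4.1 A Hard Instance in an Arbitrary Norm

Fix an odd, smooth, compactly supported, 1-Lipschitz function $\psi$ with $\psi(u)=u$ on $[-1,1]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $r>0$ and $Q\succeq0$ with $\mathcal N(Q)\le1$, put $\delta=c_0\rho r^{\beta-1}$ and
$$\varphi_s(x)=\delta r\,\psi\Big(\frac{\langle s,x\rangle}r\Big)\chi\Big(\frac{x^\top Qx}{r^2}\Big),\qquad f_s(x)=\tfrac12x^\top Hx+\varphi_s(x).$$
Note that $\nabla f_s(0)=\delta s$ and $\delta=(c_0\rho)^{1/\beta}(\delta r)^\alpha$.

**Lemma 4.5.** *There is $c_0=c_0(\beta)>0$ such that, for all sufficiently small $r$ and all $s\in B_*$, we have $f_s\in\mathcal F_H$ and $H/2\preceq\nabla^2f_s\preceq2H$. The minimizer of $f_s$ is $x_s=-\delta H^{-1}s$.*

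*Proof.* Let $\Phi(u,y)=\psi(u)\chi(|y|^2)$. On the support of $\Phi$, the first two derivatives of $|y|^2$ have operator norm at most $2$, and the higher ones vanish. So the derivatives of $\Phi$ up to order $k+1$ have Euclidean operator norm at most $C$, and $D^k\Phi$ is $\nu$-Hölder with constant $C$.

We have $\varphi_s(x)=c_0\rho r^\beta\Phi(Xx/r)$, where $Xx=(\langle s,x\rangle,Q^{1/2}x)$. By (1), $\mathcal N(X^\top X)\le2$, and hence $|Xv|^2\le2\|v\|^2$. For small $c_0$ this gives Assumption 2.1 when $\beta>3$. When $\beta\le3$, the matrix $\nabla^2\varphi_s(x)-\nabla^2\varphi_s(y)$ lies between $\pm Cc_0\rho\|x-y\|^\nu X^\top X$, and the last condition in (1) applies.

As $r\to0$, the Hessian of $\varphi_s$ tends to zero uniformly, at rate $r^{\beta-2}$. On $\{\|x\|\le r/2\}$ we have $\varphi_s(x)=\delta\langle s,x\rangle$. Since $\delta/r\to0$, this set contains $x_s$ in its interior, and $|x_s|\le R$. Thus $x_s$ is the minimizer, the Hessian there is exactly $H$, and the higher derivatives there vanish. ∎

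#### 4.4.2 A Hypercube Adapted to the Geometry

Let $(m,A)$ attain the maximum in (2). Write $\ell_*=\ell_*(A)$ and $N=\mathcal N(AA^\top)$. For $\varepsilon\in\{\pm1\}^m$, take
$$s_\varepsilon=\frac{A\varepsilon}{4\ell_*},\qquad Q=\frac{AA^\top}{N},\qquad\text{and choose $r$ so that}\quad(\delta r)^2=\frac{4m\ell_*^2}{NT}.$$
Then $r\to0$ as $T\to\infty$. Let $\varepsilon^i$ be $\varepsilon$ with its $i$th sign flipped. For every $x$,
$$\sum_{i=1}^m\big(f_{s_\varepsilon}(x)-f_{s_{\varepsilon^i}}(x)\big)^2\le\frac{\delta^2|A^\top x|^2}{4\ell_*^2}\,\mathbf 1\{x^\top Qx\le r^2\}\le\frac mT .$$

Let $\mathbb P_\varepsilon$ be the law of the transcript of any adaptive algorithm run on $f_{s_\varepsilon}$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_\varepsilon\|\mathbb P_{\varepsilon^i})\le m/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $1/2$. Assouad's argument [Tsybakov, 2009] then shows that, for uniform $\varepsilon$, every estimator of $\varepsilon$ makes at least $m/4$ sign errors in expectation.

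By Jensen's inequality, $\mathbb E\|A\varepsilon\|_*^2\le2\ell_*^2$. Hence $s_\varepsilon\notin B_*$ with probability at most $1/8$, and these sign vectors account for at most $m/8$ expected errors. So some $\varepsilon$ with $s_\varepsilon\in B_*$ incurs at least $m/8$ expected errors. Lemma 4.5 applies to this $\varepsilon$.

Use the estimator $-\operatorname{sign}(A^\top\hat x)$, and put $\eta=\delta/(4\ell_*)$. Since $AA^\top\preceq H$ and $A^\top x_{s_\varepsilon}=-\eta\varepsilon$,
$$\mathbb E\|\hat x-x_{s_\varepsilon}\|_H^2\ge\mathbb E|A^\top\hat x+\eta\varepsilon|^2\ge\frac{m\eta^2}8=c\,\rho^{2/\beta}\frac{m^{1+\alpha}}{\ell_*^{2/\beta}N^\alpha}\,T^{-\alpha}.$$
The regret is at least a quarter of the left side. For gradient estimation, apply the same inequality to $\hat x=-H^{-1}\hat g$. ∎

## 5 Conclusion and Future Work

For every norm and every order $\beta>2$, the quantity $\Gamma(H)$ determines the Hessian-dependent simple regret up to polylogarithmic factors in $d$. Gaussian sampling always suffices, but linear estimation can lose a power of the dimension.

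The regret bound is asymptotic in $T$ for fixed $d$. The gradient estimator needs only polynomially many samples, but the grid initialization needs a budget at least exponential in $d$. We make no claim about computational cost. The exact logarithmic factors and the sharp finite-sample behavior remain open.

## A Analysis of Linear Gradient Estimators

We prove Theorem 3.4. By irreducibility, averaging the conjugates of a symmetric matrix $Q$ over the group gives $(\operatorname{tr}Q/d)I$. This operation increases neither $\mathcal N$ nor $\ell$. Hence $\pi(I)^2=d/\mathcal N(I)$.

Averaging $(UU^\top)^{1/2}$ also shows that $\operatorname{tr}U\le d\,\ell(U)/\ell(I)$ for every square $U$. Inequality (7) of Appendix D now gives $\ell_*(I)\le CLd/\ell(I)$, which is $MM_*\le CL$.

**Part (a).** For the lower bound, take $A=I$ in (2) and apply Theorem 3.3. For the upper bound, Proposition 4.3 with the single piece $U=I$ and $a=\pi(I)$ gives mean squared error at most $CM^{2/\beta}\Psi$. Using this estimator in Section 4.3 gives the regret bound.

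**Part (b).** Note that $b=\max_{s\in B_*}|s|$. Consider the linear estimator $\hat G_0$ with $U=I$ and a free small radius $r$. By Proposition 4.2 and the variance bounds in Appendix C, its mean squared error is at most
$$C\rho^2r^{2\beta-2}b^2+\frac{Cd^2}{\mathcal N(I)\,r^2T}+O(1/T).$$
Optimizing $r$ gives $Cb^{2/\beta}\Psi$.

For the converse, choose $s_0\in B_*$ with $|s_0|=b$. Let $s$ be its image under a Haar-random group element, multiplied by a random sign. Then $\mathbb Ess^\top=(b^2/d)I$. Use the functions $f_s$ of Lemma 4.5 with $H=I$ and $Q=I/\mathcal N(I)$, and condition on the points $x_t$ and weights $\omega_t$.

The quadratic part of $f_s$ adds a fixed vector to the error. By sign symmetry, this can only increase the risk. With $v_t=\mathbb E[\varphi_s(x_t)s]$, we obtain
$$\mathbb E|\hat g-\delta s|^2\ge\delta^2b^2-2\delta\sum_t\langle\omega_t,v_t\rangle+\sum_t|\omega_t|^2\ge\delta^2b^2-\delta^2\sum_t|v_t|^2 .$$
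Now $|\varphi_s(x)|\le\delta|\langle s,x\rangle|$, and $\varphi_s(x)=0$ unless $|x|^2\le\mathcal N(I)r^2$. By Cauchy–Schwarz,
$$|v_t|^2\le\frac{b^2}d\,\mathbb E\varphi_s(x_t)^2\le\frac{b^4\,\mathcal N(I)(\delta r)^2}{d^2}.$$
Choose $r$ so that $(\delta r)^2=d^2/(2Tb^2\mathcal N(I))$. The risk is then at least $\delta^2b^2/2=cb^{2/\beta}\Psi$. ∎

## B Proof of Proposition 4.2

Put $u_t=(I-P_t)^kf$. This is the convolution of $f$ with a signed measure of total variation at most $2^k$, so it satisfies Assumption 2.1 with constant $2^k\rho$. All derivatives involved grow at most polynomially, which justifies differentiating under expectations.

We use two facts. The first is the heat equation:
$$(I-P_t)u=-\frac12\int_0^tP_\tau\operatorname{tr}(\Sigma\nabla^2u)\,d\tau.\tag{5}$$
The second is that, for $\|v\|\le1$, $h>0$ and $j\in\{1,2\}$,
$$|\partial_v^ju_t(x)|\le C\Big(h^{-j}\sup_{|\tau|\le h}|u_t(x+\tau v)-u_t(x)|+\rho h^{\beta-j}\Big).\tag{6}$$
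Indeed, on $[-h,h]$ the function $\tau\mapsto u_t(x+\tau v)-u_t(x)$ is within $C\rho h^\beta$ of its Taylor polynomial of degree $k$. After rescaling to $[-1,1]$, the coefficients of that polynomial are bounded by $C$ times its supremum.

**Case $\beta\le3$.** Here $k=2$. Apply (5) to $u=(I-P_t)f$. By feasibility, $\operatorname{tr}(\Sigma\nabla^2u)$ is $\nu$-Hölder with constant $2\rho$. Therefore $|u_t(x+\tau v)-u_t(x)|\le\rho t|\tau|^\nu$. Inequality (6) with $j=1$ and $h=\sqrt t$ gives the claim.

**Case $\beta>3$.** Let $S=\sup_{t>0}t^{-\beta/2}\|u_t\|_\infty$. The operator $I-P_t$ lowers the degree of a polynomial, so $(I-P_t)^k$ annihilates the degree-$k$ Taylor polynomial of $f$ at any point; in fact each factor lowers the degree by two. Bounding the Taylor remainder shows that $S$ is finite, though with a bound that depends on $d$. We now remove this dependence.

Apply (6) with $j=2$ and $h=\sqrt t/\theta$, where $\theta>0$ will be chosen later. Since $\mathcal N=\mathcal N_0$,
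$$\mathcal N(\nabla^2u_t)\le C(\theta^2S+\theta^{2-\beta}\rho)\,t^{\beta/2-1}.$$
By feasibility and (5),
$$\|(I-P_t)u_t\|_\infty\le C(\theta^2S+\theta^{2-\beta}\rho)\,t^{\beta/2}.$$

Since $P_{2t}=P_t^2$, we have $u_{2t}=(I+P_t)^ku_t$. The polynomial $2^k-(1+z)^k$ is divisible by $1-z$, and $P_t$ is a contraction in the supremum norm. Hence
$$2^k\|u_t\|_\infty\le\|u_{2t}\|_\infty+C\|(I-P_t)u_t\|_\infty .$$
Dividing by $t^{\beta/2}$ and taking suprema gives
$$(2^k-2^{\beta/2})\,S\le C\theta^2S+C\theta^{2-\beta}\rho .$$
Because $k>\beta/2$, a small choice of $\theta=\theta(\beta)$ yields $S\le C\rho$. Inequality (6) with $j=1$ and $h=\sqrt t$ completes the proof. ∎

## C Proof of Proposition 4.3

Put $\Delta^2=ma^2/(r_0^2n)$. The definition of $r_0$ gives
$$\Delta^2=\rho^{2/\beta}n^{-\alpha}m^{2\alpha-1}\ell(U)^{2/\beta}a^{2\alpha},\qquad \rho\,r_0^{\beta-1}\ell(U)=\sqrt m\,\Delta .$$
We show that each source of error has root mean square at most $C\Delta$.

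**Bias.** By Gaussian integration by parts,
$$G_l:=\mathbb E\hat G_l=U^\top\nabla\big[f-(I-P_{r_l^2})^kf\big](x).$$
Proposition 4.2 shows that $G_l-U^\top\nabla f(x)\in C_0\rho r_l^{\beta-1}U^\top B_*$. In particular, $G_l-G_{l-1}\in\mathcal C_l$. By Lemma 4.1,
$$|G_L-U^\top\nabla f(x)|\le C_0\rho r_L^{\beta-1}\ell(U)\le C_02^{-L}\sqrt m\,\Delta\le C\Delta .$$
It remains to compare $\hat\theta$ with $G_L=G_0+\sum_{l\ge1}(G_l-G_{l-1})$. Write $\hat G_l=G_l+\xi_l+e_l$, where $\xi_l$ collects the terms that contain observation noise.

**Fluctuation from the random directions.** By (3), each noiseless difference quotient is at most $\Lambda|Z|(1+\sqrt k\,r_0|Z|)^\beta$ in absolute value. Since $r_0\le d^{-2}$, this gives $\mathbb E|e_l|^2\le Ca^2\Lambda^2d^2/n_l$. Projections are 1-Lipschitz, so deleting all the $e_l$ changes $\hat\theta$, in root mean square, by at most
$$\frac{Ca\Lambda dL^2}{\sqrt n}\le\frac{Ca\Lambda d^2}{\sqrt n}\le\frac{Ca}{r_0\sqrt n}\le C\Delta .$$

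**Observation noise.** Conditionally on the noises, the $\xi_l$ are independent, and $\xi_l$ has the law of $\tau_l\Omega^\top Z$. Here the scalar $\tau_l$ satisfies $\mathbb E\tau_l^2\le Ca^2/(r_l^2n_l)$. Therefore
$$\mathbb E|\xi_0|^2\le C\Delta^2,\qquad \mathbb E\|U\xi_l\|\le\frac{C(l+1)\,a\,\ell(U)}{r_l\sqrt n}.$$

Let $\Pi$ be the projection onto a symmetric compact convex set $\mathcal C$, and let $z\in\mathcal C$. The variational inequality for $\Pi$ gives
$$|\Pi(z+\xi)-z|^2\le\langle\xi,\Pi(z+\xi)-z\rangle\le2\max_{z'\in\mathcal C}\langle\xi,z'\rangle .$$
Apply this with $\mathcal C=\mathcal C_l$, $z=G_l-G_{l-1}$ and $\xi=\xi_l-\xi_{l-1}$. The mean squared error at level $l$ is at most
$$C\rho\,r_l^{\beta-1}\,\mathbb E\|U(\xi_l-\xi_{l-1})\|\le C(l+1)\,2^{-l(\beta-2)}\Delta^2 .$$
Since $\beta>2$, the square roots of these bounds sum to at most $C\Delta$. ∎

## D Proof of Proposition 4.4

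Write $W=H^{-1/2}$ and $\Gamma=\Gamma(H)$. Let $\ell^\circ$ and $\pi^\circ$ be the norms on $\mathbb R^{d\times m}$ dual to $\ell$ and $\pi$ under the pairing $\operatorname{tr}(A^\top U)$.

### D.1 The Dual Norms

We use Pisier's $K$-convexity theorem [Pisier, 1989, Chapter 2], in the following form. There is $\kappa\le CL$ such that, for every norm on $\mathbb R^d$ and every square-integrable $\zeta:\mathbb R^m\to\mathbb R^d$, the matrix $U=\mathbb E[\zeta(Z)Z^\top]$ satisfies $\ell(U)\le\kappa(\mathbb E\|\zeta(Z)\|^2)^{1/2}$.

Choose $\zeta$ with $\|\zeta(Z)\|=\|AZ\|_*$ and $\langle\zeta(Z),AZ\rangle=\|AZ\|_*^2$. Then $\ell_*(A)^2=\operatorname{tr}(A^\top U)\le\ell^\circ(A)\,\kappa\,\ell_*(A)$, so
$$\ell_*(A)\le\kappa\,\ell^\circ(A).\tag{7}$$

Next, the unit ball of $\pi^\circ$ is
$$\big\{Q^{1/2}B:\ Q\succeq0,\ \mathcal N(Q)\le1,\ \|B\|_{\rm F}\le1\big\}.\tag{8}$$
This set is compact and has support function $\pi$, so only its convexity needs proof. Write a convex combination $\sum_ip_iQ_i^{1/2}B_i$ as $XY$. Here $X$ places the blocks $\sqrt{p_i}\,Q_i^{1/2}$ side by side, and $Y$ stacks the blocks $\sqrt{p_i}\,B_i$. Then $\|Y\|_{\rm F}\le1$, and $X=Q^{1/2}\Omega$ with $Q=\sum_ip_iQ_i$ and $\|\Omega\|_{2\to2}\le1$. So the combination belongs to (8).

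### D.2 Decay of Singular Values

We claim that, for every $A\in\mathbb R^{d\times m}$, the $j$th largest singular value of $WA$ satisfies
$$\sigma_j(WA)\le\sqrt\Gamma\,\big(\kappa\ell^\circ(A)\big)^{1/\beta}\,\pi^\circ(A)^\alpha\,(j/2)^{-1/2-\alpha}.\tag{9}$$

By (8), write $A=Q^{1/2}B$ with $\mathcal N(Q)\le1$ and $\|B\|_{\rm F}\le\pi^\circ(A)$. Put $j'=\lceil j/2\rceil$. The span of the top $j$ right singular vectors of $WA$ contains a $j'$-dimensional subspace orthogonal to the top $\lfloor j/2\rfloor$ right singular vectors of $B$. Let $F$ be an isometry onto this subspace.

Then $\|BF\|_{2\to2}^2\le\pi^\circ(A)^2/j'$. Hence $A'=AF$ satisfies
$$A'^\top H^{-1}A'\succeq\sigma_j(WA)^2I_{j'},\qquad \ell_*(A')\le\kappa\ell^\circ(A),\qquad \mathcal N(A'A'^\top)\le\pi^\circ(A)^2/j'.$$
Substituting these bounds into (4) proves (9).

### D.3 Splitting at One Scale

Fix an isometry $E\in\mathbb R^{d\times m}$. For $\lambda>0$, define the norm
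$$\mathcal K_\lambda(X)=\min_{X=Y+V}\big(\lambda^{-\alpha}\ell(Y)+\lambda^{1/\beta}\pi(V)\big).$$
Its dual unit ball is $\mathcal D_\lambda=\{A:\ell^\circ(A)\le\lambda^{-\alpha},\ \pi^\circ(A)\le\lambda^{1/\beta}\}$. On this ball, $\ell^\circ(A)^{1/\beta}\pi^\circ(A)^\alpha\le1$.

Let $\mathcal S=\{S:0\preceq S\preceq I_m,\ \operatorname{tr}(I_m-S)\le m/(4L)\}$. By the minimax theorem,
$$\min_{S\in\mathcal S}\mathcal K_\lambda(WES)=\max_{A\in\mathcal D_\lambda}\ \min_{S\in\mathcal S}\operatorname{tr}\big((WAS)^\top E\big)\le\max_{A\in\mathcal D_\lambda}\sum_{j>m/(4L)}\sigma_j(WA).$$
For the inequality, take $S$ to be the projection that removes the top $\lfloor m/(4L)\rfloor$ right singular vectors of $WA$.

Since $\alpha>1/2$, we have $\sum_{j>z}j^{-1/2-\alpha}\le Cz^{1/2-\alpha}$ for all $z>0$. Thus (9) gives, for every $\lambda$,
$$\min_{S\in\mathcal S}\mathcal K_\lambda(WES)\le D:=C\sqrt\Gamma\,\kappa^{1/\beta}(L/m)^{\alpha-1/2}.\tag{10}$$

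### D.4 Combining the Scales

For $j=0,\dots,L-1$, let $S_j$ attain the minimum in (10) with $\lambda=2^j$. Each $S_j$ has at most $m/(2L)$ eigenvalues below $1/2$. The $L$ subspaces spanned by the remaining eigenvectors therefore have an intersection of dimension $m'\ge m/2$.

Let $F\in\mathbb R^{m\times m'}$ be an isometry onto this intersection. Then $F=S_j\Omega_j$ with $\|\Omega_j\|_{2\to2}\le2$. Multiplying the splitting of $WES_j$ by $\Omega_j$ gives
$$WEF=Y_j+V_j,\qquad \ell(Y_j)\le2D\,2^{j\alpha},\qquad \pi(V_j)\le2D\,2^{-j/\beta}.$$
Define
$$U_0=Y_0,\qquad U_j=Y_j-Y_{j-1}=V_{j-1}-V_j\quad(0<j<L),\qquad U_L=V_{L-1}.$$
These matrices sum to $WEF$, and for all $0\le j\le L$,
$$\ell(U_j)\le CD\,2^{j\alpha},\qquad \pi(U_j)\le CD\,2^{-j/\beta}.$$
At $j=0$ we used $\pi\le\ell$. At $j=L$ we used $\ell\le\sqrt d\,\pi$ and $\sqrt d\le2^{L-1}$. Since $2/\beta+2\alpha-1=1$, it follows that
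$$(m')^{2\alpha-1}\ell(U_j)^{2/\beta}\pi(U_j)^{2\alpha}\le Cm^{2\alpha-1}D^2\le C\kappa^{2/\beta}L^{2\alpha-1}\Gamma\le CL\,\Gamma .$$

Start with $E=I_d$ and set $E_1=EF$. Repeat the construction on the orthogonal complement of the ranges selected so far. Each round removes at least half of the remaining dimensions, so at most $L$ rounds exhaust $\mathbb R^d$. ∎
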